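# On the density of perfectly two-edge connected graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

A graph is perfectly 2-edge connected if the cut relaxation of its 2-edge connected spanning subgraph polytope is integral. Mahjoub proved this property for series-parallel graphs and for a class $\Gamma$ whose simple members have at most $3n-6$ edges on $n$ nodes. We determine how far these results can be extended, in terms of density, among 3-edge connected graphs. We show that the maximum number of edges of a simple 3-edge connected perfectly 2-edge connected graph on $n$ nodes is $(\sqrt2/3+o(1))\,n^{3/2}$. We also show that every graph on $s$ nodes is an induced subgraph of a 3-connected perfectly 2-edge connected graph with at most $s^2/3+O(s)$ nodes, and that the constant $1/3$ is best possible. Both constructions come from a new sufficient condition for integrality.

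Keywords: 2-edge connected graphs; Polytopes; Extremal graphs; Triple systems

## 1. Introduction and notation

Graphs in this paper are finite and have no loops. Parallel edges are allowed. For a graph $G=(V,E)$ and $Y\subseteq V$, let $\delta(Y)$ be the set of edges between $Y$ and $V\setminus Y$. Writing $x(F)=\sum_{e\in F}x(e)$, let $P(G)$ be the polytope given by

$$0\le x(e)\le 1\quad\text{for all } e\in E, \tag{1.1}$$

$$x(\delta(Y))\ge 2\quad\text{for all } \emptyset\ne Y\subsetneq V. \tag{1.2}$$

Its integer points correspond to the 2-edge connected spanning subgraphs of $G$. Following Mahjoub [10], we call a 2-edge connected graph $G$ *perfectly 2-edge connected* (perfectly-TEC) if $P(G)$ is integral. In such a graph, a minimum weight 2-edge connected spanning subgraph can be found in polynomial time by linear programming [8].

Mahjoub [9] proved that every 2-edge connected series-parallel graph, that is, every 2-edge connected graph with no $K_4$ minor, is perfectly-TEC. In [10] he obtained a second class, $\Gamma$. Its members are $K_{3,3}$ and the 2-edge connected graphs obtained from $K_{3,p}$, $p\ge4$, by adding edges inside the side of size three and deleting edges. He then studied the role of $\Gamma$ among 3-edge connected graphs.

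Fonlupt and Mahjoub [7] later characterized perfectly-TEC graphs by excluding a family of graphs under certain reduction operations. Didi Biha and Mahjoub [5] gave sufficient conditions for the integrality of the analogous relaxation for $k$-edge connected subgraphs. Chen, Ding and Zang [4] showed that the stronger property of box-total dual integrality holds only for series-parallel graphs; see also Barbato et al. [2].

We ask how dense the graphs in an integrality theorem such as that for $\Gamma$ can be. If cuts of size two are allowed, there are trivial dense examples. Take $K_s$ on the nodes $1,\dots,s$, and add a path of length two between $i$ and $i+1$ (modulo $s$) for each $i$. The new edges are forced to have value 1, and they form a Hamiltonian cycle, so $P(G)$ is a cube. No edge is forced precisely when $G$ is 3-edge connected, and this is the case we consider.

Let $\mathcal P$ be the class of 3-edge connected perfectly-TEC graphs. Let $\mu(G)$ be the number of pairs of adjacent nodes of $G$, which is the number of edges if $G$ is simple. Let $f(n)$ be the maximum of $\mu(G)$ over the graphs of $\mathcal P$ with $n$ nodes. Series-parallel graphs give $f(n)\ge 2n-3$, and $\Gamma$ gives $f(n)\ge 3n-6$ for $n\ge7$. To our knowledge, neither a superlinear lower bound nor a subquadratic upper bound has appeared. Our main result is

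$$f(n)=\Big(\frac{\sqrt2}{3}+o(1)\Big)\,n^{3/2}.$$

The lower bound is given by simple, bipartite, 3-connected graphs.

Neither of Mahjoub's two classes has a member containing $K_5$. We show that every graph on $s$ nodes is an induced subgraph of a 3-connected member of $\mathcal P$ with at most $s^2/3+O(s)$ nodes. Conversely, a member of $\mathcal P$ containing $K_s$, $s\ge6$, has at least $s(s+1)/3$ nodes.

The constructions use triple systems in which every partition of the ground set into three parts separates the three elements of some triple. These are the tight hypergraphs of Arocha, Bracho and Neumann-Lara [1]. Their minimum size on $s$ elements is known to be $(1/3+o(1))s^2$; see [1, 3]. We need four separated triples for each partition, and we obtain them at only twice this size by the parity argument of Sperner's lemma.

Section 2 contains the integrality theorem and the constructions. Section 3 describes the structure of the densest graphs in $\mathcal P$. Section 4 proves that the constructions are asymptotically optimal, and ends with the 4-edge connected case.

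We now fix the remaining notation. For $Y\subseteq V$, the graphs $G(Y)$, $G\setminus Y$ and $G/Y$ are obtained by restricting to, deleting and contracting $Y$, respectively. Contraction keeps parallel edges. We write $\mu(Y)$ for $\mu(G(Y))$, and $N(Y)$ for the set of nodes outside $Y$ with a neighbour in $Y$. The degree of a node $v$ is $d(v)=|\delta(v)|$. Two parallel edges form a cycle, and a single node is regarded as $k$-edge connected for every $k$.

The sets of a partition are nonempty. A *$K_4$-partition* of $G$ is a partition of $V$ into four pairwise adjacent sets, each inducing a connected subgraph. A connected graph has a $K_4$ minor if and only if it has a $K_4$-partition. All constants implied by $O(\cdot)$ are absolute.

## 2. Perfectly-TEC graphs from triple systems

### 2.1. A sufficient condition

Let $G=(V,E)$ be 2-edge connected. Let $U$ be a stable set of nodes of degree three, each with three distinct neighbours, and let $S=V\setminus U$. A node $u\in U$ is *rainbow* for a partition of $S$ or of $V$ if its neighbours lie in three different sets of the partition.

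**Theorem 2.1.** *Suppose that*

(i) *every partition of $S$ into three sets has either no rainbow node or at least four, and*

(ii) *every $K_4$-partition of $G$ has a rainbow node.*

*Then $G$ is perfectly-TEC.*

**Proof.** For $\emptyset\ne A\subsetneq S$, let $A^+$ consist of $A$ and the nodes of $U$ with at least two neighbours in $A$. Put $\Delta(A)=\delta(A^+)$, so that $\Delta(A)=\Delta(S\setminus A)$. For $u\in U$, an edge $ua$ belongs to $\Delta(A)$ if and only if $A$ separates $a$ from the other two neighbours of $u$. In particular, $\Delta(A)$ contains at most one edge at $u$.

The polytope $P(G)$ is described by (1.1) and

$$x(\delta(u))\ge2\quad(u\in U),\qquad x(\Delta(A))\ge2\quad(\emptyset\ne A\subsetneq S). \tag{2.1}$$

Indeed, (1.1) and $x(\delta(u))\ge2$ imply that any two edges at $u$ have total value at least 1, hence at least the value of the third. Moving $u$ to the side of a cut that contains most of its neighbours therefore does not increase the value of the cut. Thus

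$$x(\delta(Y))\ge x(\Delta(Y\cap S))\quad\text{if }\emptyset\neq Y\cap S\ne S. \tag{2.2}$$

Every other cut is a disjoint union of sets $\delta(u)$ with $u\in U$.

Let $x$ be an extreme point of $P(G)$. Call $A$ *tight* if $x(\Delta(A))=2$, and call an edge *fractional* if its value is not 0 or 1.

**Claim 1.** *Let $(A,B,C)$ be a partition of $S$ that has a rainbow node, with $A$ and $B$ tight. Then it has exactly four rainbow nodes $u_1,\dots,u_4$. If $a_i\in A$, $b_i\in B$, $c_i\in C$ are the neighbours of $u_i$, then*

$$x(u_ia_i)+x(u_ib_i)=1,\qquad x(u_ic_i)=1.$$

*Moreover, $x$ vanishes on the edges of $\Delta(A)$ other than the $u_ia_i$, and on the edges of $\Delta(B)$ other than the $u_ib_i$.*

*Proof.* Let $u_1,\dots,u_r$ be the rainbow nodes. By (i),

$$4=x(\Delta(A))+x(\Delta(B))\ge\sum_{i=1}^r\big(x(u_ia_i)+x(u_ib_i)\big)\ge r\ge4.$$

So equality holds throughout. Then $x(\delta(u_i))\ge 2$ gives $x(u_ic_i)=1$. $\square$

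**Claim 2.** *Let $u\in U$ have neighbours $a,b,c$. If $A$ and $B$ are tight, $A\cap N(u)=\{a\}$ and $B\cap N(u)=\{b\}$, then $A\cap B=\emptyset$.*

*Proof.* Otherwise $A^+$ and $B^+$ divide $V$ into four sets, each meeting $S$. By the usual uncrossing argument (see the proof of Lemma 3.10 in [10]), each of the four defines a cut of value 2. By (2.2), the sets $A\setminus B$, $B\setminus A$ and $S\setminus(A\cup B)$ are tight. They are disjoint and contain $a$, $b$ and $c$, respectively. Apply Claim 1 to each two of them, with the rest of $S$ as third set. This gives $x(ua)=x(ub)=x(uc)=1$, and also $x(ua)+x(ub)=1$, a contradiction. $\square$

**Claim 3.** *Under the hypotheses of Claim 2, no edge of $\Delta(A)\cup\Delta(B)$ is fractional.*

*Proof.* By Claim 2, Claim 1 applies to $A$, $B$ and the rest of $S$. We use its notation. If Claim 3 fails, some edge $u_ia_i$ is fractional. As $\sum_i x(u_ia_i)=2$, two of them are, say $u_1a_1$ and $u_2a_2$. Then so are $u_1b_1$ and $u_2b_2$. Define

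$$y(u_1a_1)=y(u_2b_2)=1,\qquad y(u_1b_1)=y(u_2a_2)=-1,$$

and $y=0$ elsewhere. Then $y(\delta(v))=0$ for all $v\in U$.

Let $D$ be a tight set such that $\Delta(D)$ contains one of these four edges. By symmetry, let it be $u_1a_1$. After complementing $D$ if necessary, $D\cap N(u_1)=\{a_1\}$. By Claim 2, $D$ and $B$ are disjoint, so Claim 1 applies to $(D,B,S\setminus(D\cup B))$.

The edge $u_2b_2\in\Delta(B)$ has positive value. Hence $u_2$ is rainbow for this partition, and its edge to the third set has value 1. Since $x(u_2a_2)<1$, we get $a_2\in D$ and $u_2a_2\in\Delta(D)$. Therefore $y(\Delta(D))=0$. By (2.1), $x\pm\varepsilon y\in P(G)$ for small $\varepsilon>0$, a contradiction. $\square$

Let $F$ be the union of the sets $\Delta(A)$, with $A$ tight, that contain a fractional edge. By Claim 3, applied after complementing sets where necessary, each node of $U$ is incident with at most one edge of $F$.

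Suppose that $x$ is not integral. We first find a vector $y\ne0$, supported on fractional edges, such that

(a) $y(\Delta(A))=0$ for every tight $A$, and

(b) $y$ is nonzero on at most one edge at each node of $U$.

If $F=\emptyset$, take the unit vector of any fractional edge. Otherwise, let $G'$ be obtained from $G$ by contracting each component of $(V,E\setminus F)$. Its edge set is $F$, and the cuts whose union is $F$ are cuts of $G'$. A $K_4$-partition of $G'$ would give a $K_4$-partition of $G$ in which each node of $U$ has at least two neighbours in its own set, contrary to (ii). So $G'$ is series-parallel, and $P(G')$ is integral by [9]. The restriction $x'$ of $x$ to $F$ is a nonintegral point of $P(G')$. Hence $x'\pm y\in P(G')$ for some $y\ne0$. Extended by zeros, this $y$ has the required properties.

Now consider each $u\in U$ with $x(\delta(u))=2$ and $y(e)\ne0$ for some $e\in\delta(u)$. There is a second fractional edge $e'$ at $u$. Set $y(e')=-y(e)$. Since $e'$ is fractional and not in $F$, it lies in no $\Delta(A)$ with $A$ tight. Since $U$ is stable, it meets no other node of $U$. After these changes, $x\pm\varepsilon y$ satisfies (1.1) and (2.1) for small $\varepsilon>0$. This contradicts the choice of $x$. $\square$

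**Remark 2.2.** In a $K_4$-partition with no rainbow node, every set meets $S$. Indeed, a set contained in $U$ would be a single node adjacent to the other three sets. Hence (i) and (ii) hold when $|S|=3$ and $|U|\ge4$. Up to deletion of edges, this case gives the graphs of $\Gamma$ other than $K_{3,3}$. The case $U=\emptyset$ is that of series-parallel graphs.

### 2.2. Two constructions

A *triple system* is a family of 3-element subsets of a ground set, with repetitions allowed. A triple is *rainbow* for a partition if it meets three different sets.

**Lemma 2.3.** *For every $s\ge3$ there is a triple system $\mathcal H_s$ on $s$ elements, with at most $2s^2/3+8s$ triples, such that for every partition of the ground set into three sets the number of rainbow triples is a positive multiple of four.*

**Proof.** The ground set is $\mathbb Z_s$. Take

1. the triples $\{x,y,z\}$ with $x+y+z\in\{0,1\}$, of which there are at most $s^2/3$;
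2. the triples $\{0,x,x+1\}$ with $x\ne0,-1$;
3. the triple $\{0,x,y\}$ for each pair of nonzero elements $x,y$ that lies in an odd number of triples of the first two kinds, counted with repetitions.

A pair $\{x,y\}$ lies in exactly two triples of the first kind unless $2x+y$ or $x+2y$ belongs to $\{0,1\}$. There are at most $2s$ such exceptions. So there are at most $3s$ triples of the third kind, and at most $s^2/3+4s$ triples in all. We show that each partition $(C_1,C_2,C_3)$ has a positive even number of rainbow triples. Taking every triple twice then gives $\mathcal H_s$.

Every pair of nonzero elements lies in an even number of triples. So does every pair $\{0,x\}$, since each triple containing $x$ contains two pairs containing $x$. A rainbow triple contains exactly one pair meeting both $C_1$ and $C_2$, while any other triple contains zero or two. Hence the number of rainbow triples is even.

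Suppose it is zero, and assume $0\in C_3$. For $i=1,2$, call $x$ a *boundary point* of $C_i$ if exactly one of $x,x+1$ lies in $C_i$. Because of the triples of the second kind, the other one lies in $C_3$.

Let $\{i,j\}=\{1,2\}$, let $x$ be a boundary point of $C_i$, and let $z\in C_j$. If $y=-x-z$ were not in $C_j$, then $\{x,y,z\}$ or $\{x+1,y,z\}$ would be a rainbow triple of the first kind. So $C_j$ is invariant under $z\mapsto-x-z$. Composing two such maps shows that $C_j$ is invariant under translation by the difference of any two boundary points of $C_i$.

Choose boundary points $p\notin C_1$ and $p'\in C_1$ of $C_1$, and put $t=p'-p$. Then $C_2+t=C_2$. So if $q$ is a boundary point of $C_2$, then so is $q+t$. It follows that $C_1+t=C_1$. But $p\notin C_1$ and $p+t\in C_1$, a contradiction. $\square$

Let $I_s$ be the bipartite incidence graph of $\mathcal H_s$. We use two consequences of the lemma.

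First, a partition of the ground set with no rainbow triple has at most two sets. Otherwise we could merge sets until three remain.

Second, $I_s$ is 3-connected. Indeed, the partition into $\{a\}$, $\{b\}$ and the rest shows that any two elements $a,b$ have at least four common neighbours. After deleting two nodes, the remaining elements are therefore still connected, and every remaining triple has a neighbour.

**Corollary 2.4.** *For all large $n$ there is a simple, bipartite, 3-connected, perfectly-TEC graph with $n$ nodes and at least $\frac{\sqrt2}{3}n^{3/2}-O(n)$ edges.*

**Proof.** Let $s=\lfloor\sqrt{n/2}\rfloor$. Take $I_s$, with ground set $S_0$ and set of triples $U$. Add a stable set $W$ of $n-s-|U|\ge 2n/3-9s$ nodes, each joined to all nodes of $S_0$. The graph is simple, bipartite and 3-connected, and it has at least $s|W|\ge\frac{\sqrt2}{3}n^{3/2}-O(n)$ edges.

We apply Theorem 2.1 with $S=S_0\cup W$. Condition (i) follows from Lemma 2.3. In a $K_4$-partition with no rainbow node, $S_0$ would meet at most two sets. The other two would lie in the stable set $U\cup W$ and could not be adjacent. So (ii) holds. $\square$

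**Corollary 2.5.** *Every graph $J$ on $s\ge3$ nodes is an induced subgraph of a 3-connected perfectly-TEC graph with at most $s^2/3+O(s)$ nodes, which is simple if $J$ is.*

**Proof.** Write $S=V(J)=S_1\cup S_2$ with $|S_1\cap S_2|=3$ and $|S_i|\le s/2+2$. For $i=1,2$, add to $J$ a copy of $I_{|S_i|}$ with ground set $S_i$. Let $U$ be the set of new nodes. The graph has at most $s^2/3+O(s)$ nodes. It is 3-connected, being spanned by two 3-connected graphs with three common nodes.

Condition (i) of Theorem 2.1 follows from Lemma 2.3. In a $K_4$-partition with no rainbow node, each $S_i$ would meet at most two sets. As $S_1\cap S_2\neq\emptyset$, the set $S$ would meet at most three, contrary to Remark 2.2. So (ii) holds. $\square$

## 3. On the structure of dense perfectly-TEC graphs

Call a pair of nodes *locked* if they have at least four common neighbours of degree three. If a graph has $p$ locked pairs and $n_3$ nodes of degree three, then

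$$4p\le 3n_3. \tag{3.1}$$

In Corollary 2.4 every pair in $S_0$ is locked. This section shows that the densest graphs in $\mathcal P$ cannot avoid locked pairs.

### 3.1. Contractions and obstructions

The following is Lemma 3.2 of [10], together with the fact that contraction preserves 3-edge connectivity.

**Lemma 3.1.** *If $G\in\mathcal P$ and $G(Y)$ is 2-edge connected, then $G/Y\in\mathcal P$.*

The *2-edge connected components* of a graph are the maximal node sets inducing 2-edge connected subgraphs. They partition the node set. If $R$ is one of them, then each component of the graph left after deleting $R$ is joined to $R$ by at most one edge, since otherwise $R$ could be enlarged.

To *shrink* a set $Y\subseteq V$ is to contract each 2-edge connected component of $G(Y)$. By Lemma 3.1, shrinking preserves membership in $\mathcal P$. It turns $G(Y)$ into a forest.

**Remark 3.2.** A forest with at most $q$ nodes of degree at most two has at most $2q$ nodes. Also, if $G(Z)$ is a tree, then

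$$\sum_{v\in Z}\big(d(v)-2\big)=|\delta(Z)|-2. \tag{3.2}$$

In a 3-edge connected graph with more than one node, every term of this sum is positive.

The next lemma uses the half-integral point of [10, Section 3.1]. We count $K_4$ as a wheel.

**Lemma 3.3.** *A graph $G=(V,E)$ is not perfectly-TEC in either of the following cases.*

(i) *$G$ has a spanning wheel.*

(ii) *$V=\{a,b,h,z_1,\dots,z_r\}$, the node $h$ is adjacent to $a$ and $b$, each $z_i$ is adjacent to $a$, $b$ and $h$, and either $r\in\{2,3\}$, or $r=1$ and $a$ is adjacent to $b$.*

**Proof.** In both cases $G$ has a spanning subgraph $L$ made of a triangle and three paths from a fourth node to the three nodes of the triangle, the paths being disjoint except at that fourth node.

In (i), let the wheel have hub $h$ and rim $c_1,\dots,c_\ell$. Take the triangle $hc_1c_2$ and the paths $c_3h$, $c_3c_2$ and $c_3\cdots c_\ell c_1$. In (ii), take the triangle $ahz_1$ and the paths $bz_1$, $bz_2a$ and $bz_3h$, using the edge $ba$ or $bh$ when $z_2$ or $z_3$ does not exist.

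Let $x$ be $1/2$ on the triangle, 1 on the paths and 0 elsewhere. A cut that does not separate the four branch nodes contains at least two edges of the paths. Any other cut has at least the value of the corresponding cut of $K_4$, which is 2 or 3. So $x\in P(G)$. However, every 2-edge connected spanning subgraph of $L$ uses at least two edges of the triangle, while $x$ gives the triangle value $3/2$. Thus $x$ is not a convex combination of integer points of $P(G)$. $\square$

### 3.2. Structural properties of extremal graphs

Call a graph $G\in\mathcal P$ with $n$ nodes *extremal* if $\mu(G)\ge n^{3/2}/3$ and

$$\mu(G')\le\mu(G)\,(n'/n)^{4/3}\quad\text{for every } G'\in\mathcal P \text{ with } n'\le n \text{ nodes}. \tag{3.3}$$

In this subsection $G=(V,E)$ is extremal, $m=\mu(G)$, and $n$ exceeds a suitable absolute constant.

**Lemma 3.4.** *Let $Z$ be a nonempty node set such that $G(Z)$ is connected, $|Z|\le n/2$ and $|N(Z)|\le7$. Then $G(Z)$ is a tree, and each node of $N(Z)$ is joined to $Z$ by exactly one edge. In particular, $|Z|\le5$ and all nodes of $Z$ have degree at most seven.*

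**Proof.** Put $T=N(Z)$, $Z'=V\setminus(Z\cup T)$, $z=|Z|$ and $\zeta=z/n$.

Let $Y$ be $Z$ or $Z'$, and shrink $V\setminus Y$. A node of the resulting forest that contains no node of $T$ has all its edges in the forest, and so has degree at least three there. By Remark 3.2 the forest has at most 14 nodes. Hence (3.3) gives

$$\mu(Y)\le m\Big(\frac{|Y|+14}{n}\Big)^{4/3}. \tag{3.4}$$

We have $m\le\mu(Z)+\mu(Z')+7n$ and $n/m\le3n^{-1/2}$. Since $\zeta^{1/3}\le 2^{-1/3}<4/5$, it follows that

$$1\le\zeta^{4/3}+(1-\zeta)^{4/3}+O(n^{-1/2})\le1-\zeta/5+O(n^{-1/2}).$$

So $\zeta=O(n^{-1/2})$. By (3.4) again, the number of adjacent pairs that meet $Z$ is at most

$$\mu(Z)+7z\le m(15\zeta)^{4/3}+7z=O(n^{-1/6})\,\frac{mz}{n}. \tag{3.5}$$

Let $q$ be the largest number of neighbours in $Z$ of a node of $T$, and let $t$ be any node of $T$ attaining it. Shrink $Z\cup\{t\}$ in $G$, and let the resulting graph $G'$ have $n-j$ nodes. If $q\ge2$, then $t$ and all its neighbours in $Z$ are contracted together, because $G(Z)$ is connected. So $q\le j+1$ in every case.

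The image of $Z\cup\{t\}$ is a tree with $z+1-j$ nodes. Each node of degree at most two in this tree contains $t$ or a node of $Z$ adjacent to $T\setminus\{t\}$. There are at most $1+6q\le7q$ such nodes. By Remark 3.2,

$$z+1-j\le14q\le14(j+1).$$

Suppose $j\ge1$. Then $z\le28j$. The nodes outside $Z$ remain distinct in $G'$, so (3.5) gives

$$\mu(G')\ge m-O(n^{-1/6})\frac{mj}{n}>m\Big(1-\frac jn\Big)\ge m\Big(\frac{n-j}{n}\Big)^{4/3}.$$

This contradicts (3.3).

Hence $j=0$, and $G(Z\cup\{t\})$ is a tree. So $G(Z)$ is a tree, and exactly one edge joins $t$ to $Z$. In particular $q=1$, so the argument applies to every $t\in T$. The last assertion follows from (3.2). $\square$

Call two distinct nodes *close* if they are the ends of a path with at least one and at most five inner nodes, all of degree at most seven. There are at most $7^{i+1}n$ such paths with $i$ inner nodes. So there are at most $Cn$ close pairs, where $C=7^7$.

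**Lemma 3.5.** *Let $X$ be a set of at most six nodes, and let $v\notin X$ have degree at least eight. Let $R$ be the 2-edge connected component of $G\setminus X$ containing $v$. Then $R$ contains every node outside $X$ of degree at least eight. Moreover, for each component $Z$ of $G\setminus(X\cup R)$,*

(i) *$Z$ has at least two neighbours in $X$, and any two of them are close;*

(ii) *if $Z$ has exactly two neighbours in $X$, then $Z$ is a single node of degree three, whose third neighbour is in $R$.*

**Proof.** At most one edge joins $Z$ to $R$, so $|N(Z)|\le7$. Suppose $|Z|>n/2$. The component of $G\setminus(X\cup Z)$ containing $R$ then has fewer than $n/2$ nodes and at most seven neighbours. It contains $v$, contrary to Lemma 3.4.

So Lemma 3.4 applies to $Z$. Thus $Z$ has no node of degree eight or more, any two nodes of $N(Z)$ are close, and $|N(Z)|=|\delta(Z)|\ge3$. This proves the first assertion and (i). In case (ii) we have $|\delta(Z)|=3$, and the conclusion follows from (3.2). $\square$

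Take the underlying simple graph of $G$, and repeatedly delete a node that has at most seven remaining neighbours. Let $H_0$ be the graph that is left. Let $H$ be obtained from $H_0$ by deleting the edges whose ends are close. Then

$$|E(H)|\ge m-(C+7)n,\qquad |V(H)|\le n-n_3, \tag{3.6}$$

where $n_3$ is the number of nodes of degree three in $G$. The words close and locked always refer to $G$.

**Lemma 3.6.**

(i) *Every cycle of $H$ of length at most six contains two close nodes.*

(ii) *If a pair of nodes $a,b$ of $H$ is not locked, then their common neighbours in $H$ are pairwise close.*

**Proof.** Let $X$ be the node set of a cycle of $H$ of length at most six. Every node of $X$ has at least three neighbours in $V(H_0)\setminus X$. So Lemma 3.5 applies, and all these neighbours lie in $R$.

(i) If no two nodes of $X$ are close, then $V=X\cup R$ by Lemma 3.5(i). So $G/R$ has a spanning wheel. This contradicts Lemmas 3.1 and 3.3.

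(ii) Suppose $w$ and $w'$ are common neighbours of $a$ and $b$ in $H$ that are not close, and take $X=\{a,w,b,w'\}$. The only pair in $X$ that can be close is $\{a,b\}$. By Lemma 3.5, each component of $G\setminus(X\cup R)$ is a node of degree three adjacent to $a$, $b$ and $R$. Let $r$ be their number. Since the pair $a,b$ is not locked, $r\le3$.

Form $R'$ by adding $\max\{0,r-1\}$ of the nodes $w,w'$ to $R$. Each of these nodes has at least two neighbours in $R$, so $G(R')$ is 2-edge connected. There are two or three nodes outside $R'\cup\{a,b\}$, and each is adjacent to $a$, $b$ and $R'$. Also $a$ and $b$ are adjacent to $R'$. Thus $G/R'$ is as in Lemma 3.3(ii), contrary to Lemma 3.1. $\square$

## 4. Optimality of the constructions

We first bound the size of an extremal graph.

**Lemma 4.1.** *If $G$ is extremal with $n$ nodes, then $\mu(G)\le\frac{\sqrt2}{3}n^{3/2}+O(n^{59/40})$.*

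**Proof.** We may assume that $n$ is large. Let $H$ be as in Section 3.2, and let $p$ be the number of locked pairs of $G$.

**Claim.** *Let $A,W\subseteq V(H)$, not necessarily disjoint. Suppose that each node of $W$ is close to at most $D$ nodes. If $d_A(w)$ denotes the number of neighbours of $w$ in $H$ that lie in $A$, then*

$$\sum_{w\in W}d_A(w)\le|W|\big(1+\sqrt{2p}\big)+|A|\sqrt{(D+1)|W|}. \tag{4.1}$$

*Proof.* By Lemma 3.6(ii), a pair in $A$ that is not locked has at most $D+1$ common $H$-neighbours in $W$. Hence

$$\sum_{w\in W}d_A(w)\big(d_A(w)-1\big)\le 2p|W|+(D+1)|A|^2.$$

By the Cauchy–Schwarz inequality,

$$\sum_{w\in W}\max\{d_A(w)-1,0\}\le\sqrt{2p|W|^2+(D+1)|A|^2|W|},$$

which implies (4.1). $\square$

List the nodes of $H$ as $v_1,v_2,\dots$ so that the number of nodes close to $v_i$ is nonincreasing. Then $v_i$ is close to at most $2Cn/i$ nodes. Put

$$k=\lceil n^{19/20}\rceil,\quad A=\{v_i:i\le k\},\quad W=\{v_i:i>k\},\quad D=2Cn^{1/20}.$$

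We count the edges of $H$ in three groups.

*Edges between $A$ and $W$.* By (4.1) and (3.6), there are at most

$$(n-n_3)\sqrt{2p}+O(n^{59/40}).$$

*Edges inside $A$.* For each power of two $i<k$, including $i=1$, let $W_i=\{v_j:i<j\le2i\}$ and $A_i=\{v_j:j\le2i\}$. Every edge inside $A$ has its later end in some $W_i$ and its other end in $A_i$. Apply (4.1) to $A_i$ and $W_i$, with $2Cn/i$ in place of $D$. As $p\le n$ by (3.1), the resulting bound is at most

$$i\big(1+\sqrt{2p}\big)+2i\sqrt{2Cn+i}=O(i\sqrt n).$$

Summing over $i$ gives $O(k\sqrt n)=O(n^{29/20})$ edges.

*Edges inside $W$.* Choose each node of $W$ independently with probability $\pi=1/(4D)$. Keep a chosen node if no node close to it was chosen. The ends of an edge of $H(W)$ are not close, so both are kept with probability at least $\pi^2(1-2D\pi)=\pi^2/2$.

By Lemma 3.6(i), the kept nodes induce a subgraph of $H$ with no cycle of length at most six. Such a graph has at most $n^{4/3}+n$ edges, by the standard girth argument. Otherwise it would have a subgraph of minimum degree greater than $n^{1/3}+1$, in which the paths of length three from one node would have more than $n$ distinct ends. Taking expectations, $H(W)$ has $O(D^2n^{4/3})=O(n^{43/30})$ edges.

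Adding the three bounds and using (3.1) and (3.6), we obtain

$$\mu(G)\le(n-n_3)\sqrt{3n_3/2}+O(n^{59/40}).$$

The first term is largest when $n_3=n/3$, where it equals $\frac{\sqrt2}{3}n^{3/2}$. $\square$

We can now prove the main result.

**Theorem 4.2.** *The maximum number of adjacent pairs in a 3-edge connected perfectly-TEC graph on $n$ nodes is*

$$f(n)=\Big(\frac{\sqrt2}{3}+o(1)\Big)n^{3/2}.$$

*The same formula holds if the graphs are also required to be simple, bipartite or 3-connected, or any combination of these.*

**Proof.** The lower bound is Corollary 2.4. For the upper bound, let $N$ be large. Among the graphs of $\mathcal P$ with at most $N$ nodes, choose $G$ to maximize $\mu(G)/n^{4/3}$, where $n$ is its number of nodes. Then (3.3) holds. By Corollary 2.4,

$$n^{2/3}\ge\frac{\mu(G)}{n^{4/3}}\ge\frac{f(N)}{N^{4/3}}\ge\frac{N^{1/6}}3\ge\frac{n^{1/6}}3.$$

So $G$ is extremal, and $n\to\infty$ as $N\to\infty$. By Lemma 4.1,

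$$\frac{f(N)}{N^{4/3}}\le\frac{\mu(G)}{n^{4/3}}\le\Big(\frac{\sqrt2}{3}+o(1)\Big)n^{1/6}\le\Big(\frac{\sqrt2}{3}+o(1)\Big)N^{1/6}.\qquad\square$$

The next theorem shows that Corollary 2.5 is optimal up to the linear term.

**Theorem 4.3.** *A 3-edge connected perfectly-TEC graph that contains $K_s$, $s\ge6$, has at least $s(s+1)/3$ nodes.*

**Proof.** Choose such a graph $G=(V,E)$ with as few nodes as possible, and let $K$ be the node set of the clique. Every cycle of $G$ has at least two nodes in $K$, since otherwise we could contract its node set by Lemma 3.1.

Let $X\subseteq K$ have two or three nodes, and let $R$ be the 2-edge connected component of $G\setminus X$ containing $K\setminus X$. Each component $Z$ of $G\setminus(X\cup R)$ is disjoint from $K$. Hence it induces a tree and has at most one edge to each node of $X$. It also has at most one edge to $R$. By (3.2),

$$\sum_{v\in Z}\big(d(v)-2\big)\le|X|-1. \tag{4.2}$$

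**Claim 1.** *If $a,b\in K$ have a common neighbour of degree three, then the pair $a,b$ is locked.*

*Proof.* Take $X=\{a,b\}$. By (4.2), each component $Z$ is a node of degree three adjacent to $a$, $b$ and $R$. There is at least one, because the given common neighbour has degree at most one in $G\setminus X$ and so is not in $R$. If there were at most three, then $G/R$ would be as in Lemma 3.3(ii). $\square$

**Claim 2.** *Any three nodes $a,b,c\in K$ include a locked pair.*

*Proof.* Suppose not, and take $X=\{a,b,c\}$. By (4.2), each component $Z$ is a node of degree three, two adjacent nodes of degree three, or a node of degree four. In the first two cases some node of degree three has two neighbours in $X$, contrary to Claim 1. So each $Z$ is a single node adjacent to $a$, $b$, $c$ and $R$.

If there is no such node, then $G/R$ has a spanning $K_4$. Otherwise let $z$ be one, and put $R'=V\setminus\{a,b,z\}$. The graph $G(R')$ is 2-edge connected, since $c$ has at least two neighbours in $R$ and every further node of $R'\setminus R$ is adjacent to $c$ and $R$. Then $G/R'$ has a spanning $K_4$. Both cases contradict Lemmas 3.1 and 3.3. $\square$

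By Mantel's theorem [11], a simple triangle-free graph on $s$ nodes has at most $s^2/4$ edges. So $K$ contains at least $\binom s2-s^2/4=s(s-2)/4$ locked pairs. By (3.1), $G$ has at least $s(s-2)/3$ nodes of degree three, and none of them is in $K$. Hence $|V|\ge s+s(s-2)/3=s(s+1)/3$. $\square$

Finally, edge connectivity three is the last at which a superlinear number of adjacent pairs is possible. We use a theorem of Dirac [6]: a simple 3-connected graph with no two node-disjoint cycles is a wheel, $K_5$, $K_5$ minus an edge, or $K_{3,p}$ ($p\ge3$) with possibly some edges added inside the side of size three.

**Proposition 4.4.** *A 4-edge connected perfectly-TEC graph is series-parallel. In particular, if it has $n\ge2$ nodes, it has at most $2n-3$ adjacent pairs.*

**Proof.** Let $G$ be a counterexample with as few nodes as possible, and let $L$ be a subdivision of $K_4$ in $G$. By Lemma 3.1 and minimality, contracting the node set of any cycle leaves no $K_4$ minor.

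Suppose $G\setminus T$ is disconnected for some set $T$ of at most two nodes. Some component $Z$ contains no branch node of $L$. It therefore meets $L$ in at most the interior of one path between the nodes of $T$. Two edges join $Z$ to the same node $t\in T$, so $G(Z\cup\{t\})$ has a cycle. Contracting it preserves a $K_4$ minor, a contradiction. So $G$ is 3-connected.

If the underlying simple graph had two node-disjoint cycles, three disjoint paths would join them, and contracting one cycle would leave a $K_4$ minor. So Dirac's theorem applies. Its first three cases have spanning wheels and are excluded by Lemma 3.3. In the last case, a node on the side of size $p$ has degree at least four in $G$, so two parallel edges join it to one of its neighbours. Contracting these two nodes leaves a graph containing the wheel on five nodes, and hence a $K_4$ minor. This is a contradiction. $\square$

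Thus the maximum number of adjacent pairs in a $k$-edge connected perfectly-TEC graph on $n$ nodes has order $n^2$ for $k=2$, is asymptotic to $\frac{\sqrt2}{3}n^{3/2}$ for $k=3$, and equals $2n-3$ for $k\ge4$ and $n\ge 2$. The last value is attained by taking $k$ copies of each edge of a maximal outerplanar graph.
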